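\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\ind}[1]{{\mathbf 1}_{\{#1\}}}
\newcommand{\diff}{\mathrm{d}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title[Resonant latencies in an offloading scheme]{Resonant latencies in an offloading scheme for data centers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Fricker, Guillemin, Robert and Thompson computed the limiting loss probabilities of two large data centers which forward blocked requests to each other instantaneously. We study what remains of this result when each link has a constant latency. The loss probabilities still converge, for every finite network and all loads, but the limit is governed by the integer relations between the latencies. Consider a ring with three consecutive overloaded data centers, the others having ample spare capacity. For all but countably many values of the forwarding probability, each of the three loss probabilities takes a single value when the ratio of the two round-trip times is irrational, and differs from this value at every rational ratio. Explicit examples also show that latency can change the two-center formula by an arbitrarily large factor and that, in larger networks, an arbitrarily small change of the latencies can move a loss probability from nearly $0$ to nearly $1$.
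\end{abstract}

\maketitle

\section{Introduction}

In fog computing, requests are served by data centers of moderate size located near the users. Such a data center is often saturated, and a natural remedy is to let it pass a blocked request to a neighbor. Fricker, Guillemin, Robert and Thompson~\cite{FGRT} analyzed this scheme in Kelly's scaling~\cite{Kelly}, where arrival rates and numbers of servers grow like a parameter $N$. For two data centers they proved, by the method of~\cite{HK}, that the loss probabilities converge. They computed the limits through a boundary value problem of the type solved in~\cite{FI}. They also treated rings with two congested neighbors, and left aside the case of three.

In that model a forwarded request reaches its destination at once. However, the number of idle servers of a congested data center fluctuates on the time scale $1/N$, which is eventually shorter than any positive latency. We ask how far the two results, convergence and explicit formula, extend to links with constant latencies. Convergence extends completely. The formula meets an obstruction of an arithmetic nature: with three congested data centers, the limit can have a dense set of discontinuities as a function of the latencies.

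\subsection*{Offloading with Latency}
A request crosses at most one link, but a burst of overflow travels further. It saturates the receiving data center, which then forwards its own requests, and so on. Two echoes of a burst interact if they reach the same place within a time of order $1/N$. In the limit, this requires two walks in the network with exactly the same total latency. For generic latencies, such walks use the same links in a different order. We call any other coincidence a \emph{resonance}.

Theorem~\ref{Tlim} shows that the loss probabilities converge for every finite network and all loads. The limit is given by a random walk on an unfolded network, and it depends on the latencies only through their resonances. Suppose next that all data centers are overloaded and that the forwarding probabilities are multiplied by a common factor $\theta\in(0,1)$. For all but countably many $\theta$, the total overflow rate is discontinuous exactly at the resonant latencies (Theorem~\ref{Tres}).

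Our main result, Theorem~\ref{Tring}, concerns the ring of~\cite{FGRT} with three consecutive overloaded data centers and ample spare capacity elsewhere. Let $r$ be the ratio of the round-trip times from the middle one to its two neighbors. For all but countably many values of the forwarding probability, there are constants $\beta_i^*$ such that the three limiting loss probabilities satisfy
\[
\beta_i(r)=\beta_i^*\quad\Longleftrightarrow\quad r\text{ is irrational}.
\]
Like Thomae's function, $\beta_i$ is continuous exactly at the irrationals. Hence no formula which is piecewise continuous in the latencies can extend that of~\cite{FGRT} to this case.

Three explicit examples complete the picture. For two data centers, the formula of~\cite{FGRT} can overestimate a loss probability by any factor as soon as the latency is positive. On a ring of four overloaded data centers, one of which is heavily loaded and does not forward, dense discontinuities occur with no exceptional forwarding probabilities. In suitable larger networks, the jumps have size arbitrarily close to $1$.

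Forwarding is also instantaneous in the trunk reservation model of~\cite{GT} and in the mean-field models of~\cite{MR,CJPB}. Delayed attempts are studied for retrial systems, where long random delays lead to fixed point equations of Erlang type~\cite{AJL,Tak}. Sensitivity to ratios of delays is known for deterministic difference equations~\cite[Chapter~9]{HVL} and for periodic packet traffic~\cite{FJ}. We know of no earlier result of this kind for a loss network with Poisson arrivals and exponential services.

Several of our tools are borrowed. Viewing a delayed system as a spatially extended one is a familiar idea in physics~\cite{AGLM}, and the monotone construction is that of Loynes~\cite{Loynes}. Our proof of analyticity combines a local monotone coupling, in the spirit of~\cite{BS}, with Kesten's argument for percolation~\cite{Kesten}. The expansion in $\theta$ is a light traffic expansion in the sense of~\cite{RS}.

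Section~\ref{model} introduces the model and proves the limit theorem. Section~\ref{walk} shows that, for overloaded networks, the limit is analytic in $\theta$. Section~\ref{reson} finds the first Taylor coefficient affected by a resonance and deduces the main results. The examples are in Section~\ref{examples}, and Section~\ref{conclusion} concludes.

\section{Model description}\label{model}

\subsection{Model}
There are $J$ data centers. Data center \#$i$ has $C_i^N=\lfloor c_iN\rfloor$ exponential servers of rate $\mu_i$ and receives a Poisson flow of class $i$ requests of rate $\lambda_iN$. These parameters are positive. We put $\nu_i=\mu_ic_i$ and call \#$i$ \emph{overloaded} if $\lambda_i>\nu_i$.

A class $i$ request which finds \#$i$ saturated is sent to \#$j$, $j\ne i$, with probability $p_{ij}$, and is rejected with probability $p_{i0}=1-\sum_{j\ge1}p_{ij}$. The pairs $(i,j)$, $j\geq 1$, with $p_{ij}>0$ are the \emph{links}, and they form the set $\mathcal E$. The request reaches \#$j$ after a time $\delta_N\tau_{ij}$. It is then served there if a server is idle, and is rejected otherwise. Here $\tau\in[0,\infty)^{\mathcal E}$, and $(\delta_N)$ is any sequence with $N\delta_N\to\infty$. One may take $\delta_N=1$, but the latencies may also be negligible compared with the service times. The model of~\cite{FGRT} corresponds to $\tau=0$.

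From now on time is slowed down by the factor $N$, and $m_i^N(t)$ is the number of idle servers at \#$i$. Requests arrive at rate $\lambda_i$, each marked with its destination in case of saturation. Service points occur at rate $\nu_i$, each with a uniform mark $u\in[0,1]$, and increase $m_i^N$ by one if $u\le(C_i^N-m_i^N)/(c_iN)$. This construction is monotone: the property of having fewer idle servers and more requests in transit is preserved. Starting empty at time $-t$ and letting $t\to\infty$ therefore gives a stationary regime, which we call the equilibrium.

At equilibrium, let $q_i^N$ be the probability that a class $i$ request finds \#$i$ saturated, and $p_{ij}\pi_{ij}^N$ the probability that it is sent to \#$j$ and rejected there. With any family $(q,\pi)$ we associate
\begin{equation}\label{ab}
\beta_i=p_{i0}q_i+\sum_jp_{ij}\pi_{ij},\qquad
\alpha_j=\lambda_j(1-q_j)+\sum_i\lambda_ip_{ij}(q_i-\pi_{ij}),
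\end{equation}
the sums being over links. These quantities satisfy the identity
\begin{equation}\label{cons}
\sum_i(\alpha_i+\lambda_i\beta_i)=\sum_i\lambda_i.
\end{equation}
Thus $\beta_i^N$ is the loss probability of class $i$, and $\alpha_j^N$ is the rate at which \#$j$ accepts requests. In particular $\alpha_j^N\le\nu_j$.

\subsection{A random walk on the unfolded network}

\begin{definition}\label{defG}
Let $\Gamma\subset\R$ be the additive group generated by the latencies. The graph $G_\tau$ has nodes $(i,s)$, $1\le i\le J$, $s\in\Gamma$, and an arc from $(i,s)$ to $(j,s+\tau_{ij})$ for every link $(i,j)$. Nodes and arcs inherit the parameters of data centers and links. They carry independent Poisson processes on $\R$, whose points act on vectors $(m_v)$ with entries in $\N\cup\{\infty\}$ as follows:
\[
\begin{array}{lll}
\text{service point of }v,&\text{rate }\nu_v:&m_v\to m_v+1,\\
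\text{arrival point of }v,&\text{rate }\lambda_v:&m_v\to(m_v-1)^+,\\
\text{point of the arc }(v,w),&\text{rate }\lambda_vp_{vw}:&m_w\to(m_w-\ind{m_v=0})^+.
\end{array}
\]
\end{definition}

These maps are nondecreasing. For a finite set of nodes $V$ and $T>0$, let $m^{V,T}$ follow these rules in $V$ after time $-T$, and be zero outside $V$ and before $-T$. It increases with $V$ and $T$. Its limit $(m(t))$ follows the rules at all nodes and times. It is stationary, and its law is invariant under translations of $\Gamma$. The coordinate $m_w$ depends only on the part of $G_\tau$ \emph{upstream} of $w$, that is, from which $w$ can be reached. Define
\[
q_i(\tau)=\P\big(m_{(i,0)}(0)=0\big),\qquad
\pi_{ij}(\tau)=\P\big(m_{(i,0)}(0)=m_{(j,\tau_{ij})}(0)=0\big),
\]
and define $\alpha(\tau)$ and $\beta(\tau)$ by~\eqref{ab}.

\begin{proposition}\label{Pbal}
For each $j$, either $m_{(j,0)}(0)$ is almost surely finite and $\alpha_j(\tau)=\nu_j$, or it is almost surely infinite and $\alpha_j(\tau)=\lambda_j+\sum_i\lambda_ip_{ij}q_i(\tau)$.
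\end{proposition}

\begin{proof}
Finiteness of $m_{(j,0)}(0)$ is invariant under time shifts of the Poisson processes, so it has probability $0$ or $1$. In the finite case, $m_{(j,0)}(1)-m_{(j,0)}(0)$ is an integrable increment of a stationary process, so its mean $\nu_j-\alpha_j(\tau)$ is zero. In the infinite case $q_j(\tau)$ and all $\pi_{ij}(\tau)$ vanish.
\end{proof}

\subsection{The scaling limit}
Thanks to Relation~\eqref{cons}, one-sided bounds are enough to prove convergence.

\begin{lemma}\label{Lsand}
Let $(q^k,\pi^k)$ be a sequence of nonnegative families such that, for all indices,
\[
\alpha_j^k\le\nu_j,\qquad\limsup_kq_i^k\le q_i(\tau),\qquad\limsup_k\pi_{ij}^k\le\pi_{ij}(\tau).
\]
Then $\alpha^k\to\alpha(\tau)$ and $\beta^k\to\beta(\tau)$. Moreover $q_i^k\to q_i(\tau)$ if $p_{i0}>0$.
\end{lemma}

\begin{proof}
Clearly $\limsup\beta_i^k\le\beta_i(\tau)$. Since $\alpha_j^k\le\min(\nu_j,\lambda_j+\sum_i\lambda_ip_{ij}q_i^k)$, Proposition~\ref{Pbal} gives $\limsup\alpha_j^k\le\alpha_j(\tau)$. Identity~\eqref{cons} holds for each $k$ and for $\tau$, so all these sequences converge to their upper bounds. For the same reason each term of $\beta_i^k$ in~\eqref{ab} converges.
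\end{proof}

\begin{theorem}\label{Tlim}
For every finite network, all loads and every $\tau\in[0,\infty)^{\mathcal E}$,
\[
\lim_{N\to\infty}\beta_i^N=\beta_i(\tau),\qquad\lim_{N\to\infty}\alpha_i^N=\alpha_i(\tau)\le\nu_i.
\]
If $p_{i0}>0$, then also $q_i^N\to q_i(\tau)$.
\end{theorem}

\begin{proof}
For $v=(i,s)$ put $m_v^N(t)=m_i^N(t+N\delta_Ns)$, and attach to $v$ the Poisson processes of \#$i$ shifted in the same way. A request forwarded by $v$ at time $t$ now reaches the other end of an arc of $G_\tau$ at the same time $t$.

Fix $V$ and $T$. Drive a second system by the same points on $[-T,1]$, starting from zero and keeping the nodes outside $V$ saturated. By monotonicity it lies below $(m_v^N)$, so every request which overflows or is rejected in the first system has the same fate in the second.

The second system uses the points of finitely many nodes. For large $N$ they come from disjoint pieces of the original Poisson processes, because $N\delta_N\to\infty$. The second system is then a Markov process with the transition rates of $m^{V,T}$, except that $\nu_i$ is replaced by $\mu_i(C_i^N-m_v)/N$. It can be coupled with $m^{V,T}$ so that they agree on $[-T,1]$ with probability tending to $1$. For an arc $(v,w)$ in $V$ above the link $(i,j)$, counting the requests arriving during $[0,1]$ gives
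\[
\limsup_N\pi_{ij}^N\le\int_0^1\P\big(m_v^{V,T}(t)=m_w^{V,T}(t)=0\big)\,\diff t,
\]
and similarly for $q_i^N$. Let $V$ and $T$ increase, and apply Lemma~\ref{Lsand}.
\end{proof}

\subsection{Resonances}
A \emph{walk} is a sequence of consecutive links, possibly empty. Its latency is the sum of those of its links.

\begin{definition}
A \emph{resonance} of $\tau$ is a pair of walks with the same origin, the same end and the same latency, which use some link a different number of times. Its \emph{length} is the total number of steps of the two walks. The vector $\tau$ is \emph{resonant} if it has a resonance.
\end{definition}

Rationally independent latencies are not resonant, so non-resonant vectors are dense.

\begin{proposition}\label{Pcont}
The values $q(\tau)$, $\pi(\tau)$ and $\beta(\tau)$ depend on $\tau$ only through its set of resonances, and countably many such sets occur. In particular they take common values $q^*$, $\pi^*$ and $\beta^*$ at all non-resonant vectors. At these vectors $\beta$ is continuous, and so is $q_i$ if $p_{i0}>0$.
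\end{proposition}

\begin{proof}
The nodes upstream of $w=(j,0)$ correspond to the walks ending at $j$, two walks being identified when they have the same origin and latency. This graph is thus determined by the resonances. These are in turn determined by the subgroup $\{k\in\Z^{\mathcal E}:k\cdot\tau=0\}$, and $\Z^{\mathcal E}$ has countably many subgroups.

Let $\tau^k$ tend to a non-resonant $\tau$. For each $\ell$, eventually $\tau^k$ has no resonance of length at most $2\ell+2$. The nodes at most $\ell$ steps upstream of $w$ then form the same graph $V$ in $G_{\tau^k}$ and in $G_\tau$. Comparison with $m^{V,T}$ and the bound $\alpha_j(\tau^k)\le\nu_j$ show that Lemma~\ref{Lsand} applies.
\end{proof}

\section{Analyticity of the limiting random walk}\label{walk}

In this section and in Section~\ref{first}, all data centers are overloaded and $p_{ij}=\theta\bar p_{ij}$ on the links, where $\bar p$ is a fixed substochastic matrix and $0\le\theta<1$. We fix $\tau$ and $\theta_1\in[1/2,1)$. The positive constants $c$ and $C$ may depend on these data.

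Let $\overline m$ be the process obtained by deleting all points of arcs. Its coordinates are independent stationary $M/M/1$ queues, and $m\le\overline m$. For one such queue, with $z=\sqrt{\lambda_v/\nu_v}$, the generator maps the function $z^m$ to at most $-cz^m+C$. Hence
\begin{equation}\label{lyap}
\E\big(z^{\overline m_v(t)}\mid\overline m_v(0)=k\big)\le e^{-ct}z^k+C.
\end{equation}

We generate the points of an arc $(v,w)$ from a Poisson process of \emph{candidates} of rate $\lambda_v\bar p_{vw}$, each being \emph{active} with probability $\theta$. Let $m^{[T]}$ be the process which equals $\overline m$ before time $-T$ and uses only the active candidates in $[-T,T]$ of a finite set of arcs. This set increases with $T$ to the set of all arcs. The value $T=\infty$ will mean that all active candidates are used.

\subsection{Local determination}
Identify $\Gamma$ with $\Z^d$, $d\ge0$. The \emph{layer} $s$ consists of the $J$ nodes $(i,s)$. Cut space-time into a grid of \emph{blocks}, each being the product of a cube of layers of side $L$ and of a time interval of length $L^2$. For large $L$, arcs join only equal or neighboring cubes. Let $B^+$ be the union of the block $B$ and of its $3^{d+1}-1$ neighbors. The points of an arc are assigned to the node which it enters.

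A \emph{solution in $B^+$} is a trajectory which follows the rules of Definition~\ref{defG} in $B^+$, for some initial values and some trajectories of the outside nodes. The block $B$ is \emph{good} if the following two conditions hold, and \emph{bad} otherwise.
\begin{itemize}
\item[(a)] All solutions in $B^+$ with initial values at most $\sqrt L$ coincide on $B$.
\item[(b)] At the initial time of $B^+$, $\overline m_v\le\sqrt L$ for all its nodes $v$.
\end{itemize}

\begin{lemma}\label{Lblock}
There are numbers $\varepsilon_L\to0$ such that, for all $\theta\le\theta_1$, all $T\le\infty$ and every finite set $S$ of blocks,
\[
\P(\text{all blocks of }S\text{ are bad})\le\varepsilon_L^{|S|}.
\]
\end{lemma}

\begin{proof}
We first show that (a) holds with probability tending to $1$, uniformly in $B$, $\theta$ and $T$.

\emph{Influence of the outside nodes.} Let $m^-\le m^+$ be the solutions in $B^+$ started from zero for which the outside nodes are always saturated and never saturated, respectively. Integrating over the time interval of $B^+$, put
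\[
x_v=\lambda_v\int\P\big(m_v^-(t)=0<m_v^+(t)\big)\,\diff t\le3L^2\lambda_v.
\]
For a node $v$ of $B^+$, the difference $m_v^+-m_v^-$ starts from zero and is nonnegative. It decreases at each arrival point of $v$ at which $m_v^-=0<m_v^+$. It can increase only at a point of an arc $(u,v)$ at which $m_u^-=0<m_u^+$. Its expected number of increases $y_v$ therefore satisfies
\[
x_v\le y_v\le\sum_ux_up_{uv}.
\]
For a node $v=(j,s)$ of $B$, this can be iterated $k=\lfloor cL\rfloor$ times. Walks of $G_\tau$ ending at $v$ are in bijection with walks of the network ending at $j$. With $p$ denoting the matrix $(p_{ij})_{i,j\geq1}$, we get
\[
y_v\le3L^2\sum_i\lambda_i(p^k)_{ij}\le CL^2\theta_1^k.
\]
Hence $m^-=m^+$ on $B$ with probability at least $1-CL^{d+2}\theta_1^k$.

\emph{Influence of the initial values.} The solutions in (a) are dominated by the process $\widehat m$ which starts from $\lfloor\sqrt L\rfloor$ at every node and ignores the arcs. Cut the time interval of $B^+$ into pieces of length $L^{3/4}$, discarding any remainder. On one layer, $\widehat m$ is an irreducible Markov process on $\N^J$ with geometric drift for the function $W(m)=\sum_i(\lambda_i/\nu_i)^{m_i/2}$. From a state $m$, it thus avoids the origin during a time $t$ with probability at most $CW(m)e^{-ct}$. By~\eqref{lyap}, it avoids the origin during a given piece with probability at most $C\exp(C\sqrt L-cL^{3/4})$.

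So, with probability tending to $1$, every layer visits the origin in every piece. At such a time all solutions agree on that layer. An arc either stays in its layer or increases the real number $s$ by at least the smallest positive latency, and in $B^+$ this number ranges over an interval of length $O(L)$. By induction over the layers, two solutions with the same outside trajectories agree after $O(L)$ pieces, hence before the initial time of $B$. By monotonicity, every solution in (a) then lies between $m^-$ and $m^+$ on $B$. This proves the claim about (a).

\emph{Several blocks.} Choose $S'\subset S$ with $|S'|\ge3^{-d-1}|S|$ such that the sets $B^+$, $B\in S'$, are disjoint. For these blocks the events (a) are independent. For $k>\sqrt L$ and $t\ge L^2$, the right side of~\eqref{lyap} is at most $Ce^{-c\sqrt L}z^k$. By the Markov property, $\overline m_v$ exceeds $\sqrt L$ at $l$ given times of the grid with probability at most $(Ce^{-c\sqrt L})^l$. As the nodes are independent, (b) fails for $l$ given blocks of $S'$ with probability at most $(CL^de^{-c\sqrt L})^l$. If all blocks of $S'$ are bad, one of the two conditions fails for at least half of them. A union bound over the subsets of $S'$ ends the proof.
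\end{proof}

Letting $L\to\infty$ in the lemma shows that $m$ is almost surely the only trajectory dominated by $\overline m$ which follows the rules everywhere. It also shows that $\P(m_v^{[T]}(0)\ne m_v(0))\to0$ as $T\to\infty$.

\subsection{Continuation to complex parameters}
Fix an arc $(v,w)$, and let $F$ be either $\ind{m_v=m_w=0}$ or the indicator that a given node is at zero. Put $\varphi_T(\theta)=\E_\theta F(m^{[T]}(0))$. The number of candidates involved is a Poisson variable, so $\varphi_T$ extends to an entire function.

\begin{proposition}\label{Pan}
As $T\to\infty$, $\varphi_T$ converges locally uniformly on a complex neighborhood of $[0,1)$. Consequently $q_i(\tau)$ and $\pi_{ij}(\tau)$ are analytic in $\theta\in[0,1)$, and their Taylor coefficients at $0$ are the limits of those of the corresponding $\varphi_T$.
\end{proposition}

\begin{proof}
Place the grid so that the nodes involved in $F$, at time $0$, lie in one block $B_0$. Condition on all Poisson points, but not on which candidates are active. To \emph{examine} a block $B$ is to read the status of the candidates of $B^+$, which decides whether $B$ is good. Examine $B_0$ and then, in a fixed order, the neighbors of every block found to be bad.

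For large $L$, Lemma~\ref{Lblock} shows that this procedure stops almost surely. It finds a set $S$ of bad blocks, which is empty or is connected, contains $B_0$ and is surrounded by good blocks. The process $m^{[T]}\le\overline m$ is known on the good blocks examined, and then on $S$ by running the dynamics. So $F$ is determined by the candidates read. Let $R$ be their number.

There are at most $C^l$ possible sets $S$ of size $l$. For each of them, $R$ is bounded by a Poisson variable of mean at most $C_L(l+1)$. The Cauchy--Schwarz inequality gives, for $0<\eta\le1$ and $\theta\le\theta_1$,
\[
\E_\theta(1+2\eta)^R\le\sum_{l\ge0}C^l\varepsilon_L^{l/2}e^{4\eta C_L(l+1)}.
\]
Choose $L$, and then $\eta$, so that this series converges.

Let $\zeta$ be complex with $|\zeta-\theta|\le\eta$ for some $\theta\in[0,\theta_1]$, and put $\theta'=(\theta+\eta)/(1+2\eta)\le\theta_1$. An outcome of the procedure with $k$ active and $l$ inactive candidates has weight $\zeta^k(1-\zeta)^l$ in $\varphi_T(\zeta)$, and
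\[
|\zeta|^k|1-\zeta|^l\le(1+2\eta)^{k+l}\,\theta'^k(1-\theta')^l.
\]
Thus $|\varphi_T(\zeta)|\le\E_{\theta'}(1+2\eta)^R$, which is bounded uniformly in $T$ and $\zeta$. Since $\varphi_T$ converges on $[0,\theta_1]$, Vitali's theorem applies. Finally, $\theta_1<1$ is arbitrary.
\end{proof}

\section{The effect of a resonance}\label{reson}

\subsection{The first affected coefficient}\label{first}
Let $\tau$ be resonant, and let $n$ be the least length of its resonances. Write $G_*$ for the unfolded network of rationally independent latencies, with nodes $(i,k)$, $k\in\Z^{\mathcal E}$. It projects onto $G_\tau$ by $(i,k)\mapsto(i,k\cdot\tau)$.

Fix a link $(i,j)$, an arc $e=(v,w)$ above it in $G_*$, and the image of this arc, which we denote by the same letters. A walk of the network ending at $j$ lifts uniquely to a walk ending at $w$ in either graph. Let $\mathcal R_{ij}$ be the set of resonances $(P,P')$ of length $n$ such that the last link of $P$ is $(i,j)$.

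In either graph, a \emph{diagram} is a finite set of arcs containing $e$, within which each of its nodes has a directed path to $w$. A diagram of $G_*$ is \emph{faithful} if the projection is injective on its nodes. A diagram of $G_\tau$ is faithful if it is the image of a faithful one. By uniqueness of lifts, the projection is a bijection between faithful diagrams.

\begin{lemma}\label{Ldiag}
In both graphs, diagrams with fewer than $n$ arcs are faithful, and lifting is a bijection from $\mathcal R_{ij}$ onto the unfaithful diagrams with $n$ arcs. In $G_*$, the lifts of $P$ and $P'$ are simple paths which meet only at $w$. The diagram of $G_\tau$ is obtained from them by identifying their two origins.
\end{lemma}

\begin{proof}
Lift $(P,P')\in\mathcal R_{ij}$ to $G_\tau$. If one walk repeats a node, the closed portion and the empty walk form a resonance. By minimality, this portion is all of $P$, and $P'$ is empty. If the two walks have a common node, their initial portions or their final portions form a resonance, so the two remaining portions are empty. This proves the description of the lifts. These diagrams are unfaithful, and each determines $(P,P')$.

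Let $H$ be an unfaithful diagram of $G_*$. Two distinct nodes of $H$ have the same image. Choose a spanning tree of $H$ directed toward $w$, and follow it from these nodes to their first common node $y$. The two paths have no common arc and project to a resonance. So $|H|\ge n$. If $|H|=n$, they exhaust $H$, no arc of the tree leaves $y$, and $y=w$.

Let now $H$ be an unfaithful diagram of $G_\tau$, and choose such a tree again. The tree lifts to $G_*$, but some other arc $(u,u')$ of $H$ is inconsistent with this lift. Let $y$ be the first common node of the tree paths from $u$ and $u'$. The tree path from $u$ to $y$, and the arc $(u,u')$ followed by the tree path to $y$, have no common arc and project to a resonance. Again $|H|\ge n$, and in case of equality they exhaust $H$ and $y=w$.

In both equality cases one of the two walks ends with $e$, since $e\in H$.
\end{proof}

Let $f_{ij}=\lambda_ip_{ij}\pi_{ij}$ be the rate of rejections at the end of the link $(i,j)$.

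\begin{lemma}\label{Lcoef}
There are constants $K_{ij}\ge0$, with $K_{ij}>0$ if and only if $\mathcal R_{ij}\ne\emptyset$, such that, as $\theta\to0$,
\begin{align}
f_{ij}(\tau)-f_{ij}^*&=K_{ij}\theta^n+O(\theta^{n+1}),\label{df}\\
\lambda_j\big(q_j(\tau)-q_j^*\big)&=-\theta^n\sum_iK_{ij}+O(\theta^{n+1}).\label{dq}
\end{align}
\end{lemma}

\begin{proof}
Take $F=\ind{m_v=m_w=0}$, viewed as a function of the active candidates used by $m^{[T]}$. They form a Poisson process of finite intensity $\theta\gamma_T$. If $D_x$ denotes the increment caused by adding the point $x$, expanding the Poisson weights gives (see~\cite[Chapter~19]{LP})
\[
\varphi_T(\theta)=\sum_{k\ge0}\frac{\theta^k}{k!}\int\E\big(D_{x_1}\cdots D_{x_k}F(\emptyset)\big)\,\gamma_T^{\otimes k}(\diff x).
\]
Let $H$ consist of $e$ and the arcs carrying $x_1,\dots,x_k$. The integrand vanishes unless $H$ is a diagram, since otherwise one of the points has no influence on $F$. It is computed in the finite network $H$. For large $T$, corresponding faithful diagrams with at most $n$ arcs therefore contribute equally in $G_\tau$ and $G_*$. By Lemma~\ref{Ldiag}, the two series agree up to order $n-2$. At order $n-1$ they differ by one term for each $(P,P')\in\mathcal R_{ij}$, with one point on every arc other than $e$.

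Remove $e$ from such a diagram. There remain two chains, one ending at $v$ and the other at $w$, and one of them may be a single node. They are disjoint in $G_*$, and share only their origin $o$ in $G_\tau$.

Put $\chi_u(t)=\ind{\overline m_u(t)=0}$. Let $X_u(s,t)\in\{0,1\}$ be the increase of $\chi_u(t)$ caused by one more arrival at $u$ at time $s$. Its mean $\kappa_u(t-s)$ is positive for $t>s$ and zero for $t<s$. Consider a chain $u_0\to\dots\to u_k$ with a point at time $t_l$ on its $l$th arc, and put $t_{k+1}=0$. By induction on $k$, the iterated increment of the indicator that $u_k$ is at zero at time $0$ equals
\[
\chi_{u_0}(t_1)\prod_{l=1}^kX_{u_l}(t_l,t_{l+1}).
\]
The iterated increment of $F$ is the product of these expressions for the two chains. Distinct nodes carry independent processes. So the term of $G_\tau$ exceeds that of $G_*$ by a product of positive rates times
\[
\int\mathrm{Cov}\big(\chi_o(t_1),\chi_o(t_1')\big)\prod_l\kappa_{u_l}(t_{l+1}-t_l)\prod_l\kappa_{u_l'}(t_{l+1}'-t_l')\,\diff t\,\diff t',
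\]
where primes refer to the second chain and the $n-1$ times range over $[-T,0]$.

The covariance is positive: by monotone coupling, an $M/M/1$ queue started from zero is at any time strictly more likely to be at zero than a stationary one. The integral is thus positive and increases with $T$. Proposition~\ref{Pan} and multiplication by $\lambda_i\bar p_{ij}\theta$ give~\eqref{df}.

Since $m\le\overline m$ is finite, Proposition~\ref{Pbal} gives, in both graphs,
\[
\lambda_jq_j=\lambda_j-\nu_j+\theta\sum_i\lambda_iq_i\bar p_{ij}-\sum_if_{ij}.
\]
Subtracting the two linear systems yields~\eqref{dq}.
\end{proof}

\subsection{The set of discontinuities}
Let $Q(\tau)=\sum_i\lambda_iq_i(\tau)$ be the total overflow rate.

\begin{theorem}\label{Tres}
Assume that all data centers are overloaded and that $p_{ij}=\theta\bar p_{ij}$, with $\bar p$ substochastic. For all $\theta\in(0,1)$ outside a countable set, which does not depend on $\tau$, one has $Q(\tau)=Q^*$ if and only if $\tau$ is not resonant. The discontinuity points of $Q$ are then exactly the resonant vectors.
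\end{theorem}

\begin{proof}
If $\tau$ is resonant, some $\mathcal R_{ij}$ is nonempty. By~\eqref{dq}, the analytic function $\theta\mapsto Q(\tau)-Q^*$ is not identically zero, so it has countably many zeros in $(0,1)$. By Proposition~\ref{Pcont}, countably many such functions occur, and we exclude all their zeros. The last statement follows from Proposition~\ref{Pcont} and the density of non-resonant vectors.
\end{proof}

When all data centers are overloaded, the total loss rate is $\sum_i(\lambda_i-\nu_i)$ whatever the latencies, but a resonance can move losses from one class to another. We now show that it does so on the ring of~\cite[Section~2.4]{FGRT}. Indices are taken modulo $J$, and the round-trip times from \#$2$ are
\[
T_1=\tau_{21}+\tau_{12},\qquad T_3=\tau_{23}+\tau_{32}.
\]

\begin{theorem}\label{Tring}
Consider a ring of $J\ge4$ data centers with $p_{j,j\pm1}=p\in(0,1/2)$ and $T_1,T_3>0$. Assume that
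\[
\lambda_j>\nu_j\quad(1\le j\le3),\qquad\lambda_j+\tfrac12(\lambda_{j-1}+\lambda_{j+1})<\nu_j\quad(4\le j\le J).
\]
For $i\in\{1,2,3\}$, the limiting loss probability of class $i$ depends on the latencies only through $r=T_1/T_3$. Denote it by $\beta_i(r)$.
\begin{enumerate}
\item At every irrational $r$, the function $\beta_i$ is continuous and takes the same value $\beta_i^*$.
\item For coprime positive integers $a$ and $b$, there are constants $k_1,k_3>0>k_2$ such that $\beta_i(a/b)-\beta_i^*\sim k_i\,p^{2(a+b)}$ as $p\to0$.
\item For all $p$ outside a countable set, $\beta_i(r)\ne\beta_i^*$ for every rational $r>0$ and every $i\in\{1,2,3\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
A node above $j\ge4$ dominates a transient $M/M/1$ queue started arbitrarily far in the past. It is therefore at $\infty$ and never forwards. By the uniqueness noted after Lemma~\ref{Lblock}, the other nodes behave as in the network reduced to $\{1,2,3\}$, with $\theta=2p$ and $\bar p=1/2$ on its four links. In terms of this network,
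\begin{equation}\label{bring}
\lambda_i\beta_i=(1-\theta)\lambda_iq_i+\sum_jf_{ij}.
\end{equation}

The link counts of two of its walks with the same endpoints differ by $k$ times the cycle $2\to1\to2$ plus $l$ times the cycle $2\to3\to2$, with $k,l\in\Z$. The walks form a resonance if and only if $(k,l)\ne0$ and $kr+l=0$. Proposition~\ref{Pcont} then gives the dependence on $r$ and statement~(1).

If $r=a/b$, a resonance has length at least $2|k|+2|l|\ge2(a+b)$. Equality holds exactly when one walk goes $b$ times around the first cycle and the other $a$ times around the second. Their common end is then \#$2$. Thus $n=2(a+b)$, the constants $K_{12}$ and $K_{32}$ are positive, and $K_{21}=K_{23}=0$. By~\eqref{bring} and Lemma~\ref{Lcoef}, the expansion of $\lambda_i(\beta_i(r)-\beta_i^*)$ starts with
\[
K_{12}\theta^n,\qquad-(K_{12}+K_{32})\theta^n,\qquad K_{32}\theta^n
\]
for $i=1,2,3$, respectively. This proves~(2). These differences are analytic in $p\in[0,1/2)$ and not identically zero. Excluding their zeros for all rational $r$ gives~(3).
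\end{proof}

\section{Explicit examples}\label{examples}

We shall use the overflow stream of an isolated node with $\nu=\Lambda$ and $\lambda=\Lambda+A$, $A>0$. It is a stationary renewal process of rate $A$, whose intervals $\xi$ are the passage times from $0$ to $-1$ of the free random walk. Conditioning on the first jump shows that $\psi(s)=1-\E e^{-s\xi}$ satisfies
\begin{equation}\label{psi}
\Lambda\psi(s)^2+(A+s)\psi(s)=s.
\end{equation}
The time $U$ elapsed since the last overflow therefore satisfies
\begin{equation}\label{age}
\E e^{-sU}=\frac{A\psi(s)}s\le\frac A{\sqrt{s\Lambda}},\qquad s>0.
\end{equation}

\subsection{Two data centers}
If $J=2$ and $p_{12}p_{21}=0$, no vector is resonant, so the formula of~\cite[Theorem~3]{FGRT} remains valid for all constant latencies. If $p_{12}p_{21}>0$, the only resonant vector is $\tau=0$, the one treated in~\cite{FGRT}. The following parameters satisfy Condition~(E) of that paper.

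\begin{proposition}
Let $0<\varepsilon<1$, $p_{12}=p_{21}=1$, $\nu_1=\varepsilon^{-2}$, $\lambda_1=\nu_1+2-\varepsilon$, $\nu_2=1$ and $\lambda_2=\varepsilon$. Then $\beta_2(0)>0$, and $\beta_2(\tau)\le6\varepsilon\,\beta_2(0)$ for every $\tau\ne0$.
\end{proposition}

\begin{proof}
Without latency $\beta_1=\beta_2$, so~\eqref{cons} and $\alpha_i\le\nu_i$ give $\beta_2(0)\ge1/(\nu_1+2)$.

For $\tau\ne0$, the components of $G_\tau$ are infinite directed lines. A node above \#$1$ dominates the queue obtained by treating every point of its incoming arc as an arrival. This is an isolated node with $\Lambda=\nu_1$ and $A=2$, and it is independent of the upstream nodes. Hence $\beta_2(\tau)\le2q_2(\tau)/(\nu_1+2)$.

A node above \#$2$ is at zero only if it has received a request since its last service point. For its own requests this has probability at most $\varepsilon$. For forwarded requests it has probability at most $2\varepsilon$, by the same domination and~\eqref{age} with $s=1$. So $q_2(\tau)\le3\varepsilon$.
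\end{proof}

\subsection{Dense discontinuities without exceptional parameters}
For a locally finite set $I\subset(-\infty,0)$, let $h(I)$ be the probability that an isolated overloaded node, with additional arrivals at the times of $I$, is at zero at time $0$. Only the part of $I$ after the last zero of the unperturbed queue matters, so $h$ is continuous for local convergence of $I$.

\begin{lemma}\label{Lsub}
Let $\rho=\nu/\lambda<1$. For finite $I$ and $s<t<0$ not in $I$,
\[
h(I\cup\{s,t\})-h(I\cup\{t\})\le2\sqrt\rho\,\big(h(I\cup\{s\})-h(I)\big).
\]
In particular $h$ is submodular if $\rho<1/4$.
\end{lemma}

\begin{proof}
For the queue $Y$ with additional arrivals $I$, and for $u\ge s$ and $k\ge1$, put
\[
y_u(k)=\frac{\P(Y>0\text{ on }[s,u],\ Y(u)=k)}{k\rho^{k/2}}.
\]
Then $h(I\cup\{s\})-h(I)=\sqrt\rho\,y_0(1)$.

We claim that $y_u$ is nonincreasing in $k$. The ratio $\P(Y(u)=k)/\rho^k$ is constant in $k$ before the first time of $I$. It stays nonincreasing under an additional arrival, and under the $M/M/1$ semigroup, which is reversible and monotone. So the claim holds for $u=s$. Between the times of $I$, the forward equation reads
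\[
\partial_uy(k)=\sqrt{\lambda\nu}\Big(\frac{k-1}ky(k-1)+\frac{k+1}ky(k+1)\Big)-(\lambda+\nu)y(k).
\]
Up to a multiple of the identity, this is a birth and death generator, so monotonicity is preserved. An additional arrival replaces $y(k)$ by $\sqrt\rho\,(1+1/k)\,y(k+1)$, which is again nonincreasing. This proves the claim.

The last expression is at most $2\sqrt\rho\,y(k)$. Applying this bound at time $t$ gives the result, because the later evolution is linear and positive.
\end{proof}

\begin{theorem}
Consider a ring of four overloaded data centers, with $p_{j,j\pm1}=p_j\in(0,1/2]$ for $j\le3$. Assume that \#$4$ does not forward and that $\lambda_4>4\nu_4$. Fix $T_1,T_3>0$ and put $\sigma=\tau_{21}+\tau_{14}-\tau_{23}-\tau_{34}$. Then $\beta_4(\tau)$ has the same value for all $\sigma\notin T_1\Z+T_3\Z$, and is strictly smaller for every $\sigma$ in this group. The group is dense when $T_1/T_3$ is irrational.
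\end{theorem}

\begin{proof}
The node $w=(4,0)$ receives streams $I$ and $I'$ from two nodes $v$ and $v'$, and $\beta_4=\E h(I\cup I')$. The law of each stream does not depend on $\sigma$. The nodes $v$ and $v'$ have a common upstream node if and only if $\sigma\in T_1\Z+T_3\Z$. Otherwise the streams are independent, which proves the first assertion.

Suppose that there is a common upstream node $o$. Let $\gamma$ be the intensity of all the Poisson points. For $u\in[0,1]$, let $\omega$ and $\omega'$ be two configurations of intensity $\gamma$, which share a Poisson process of intensity $u\gamma$ and are otherwise independent. Compute $I$ from $\omega$ and $I'$ from $\omega'$, on $[-T,0]$ and by means of $m^{V,T}$. Put $\Phi(\omega,\omega')=h(I\cup I')$. Differentiating the Poisson weights gives
\[
\frac{\diff}{\diff u}\E\Phi=\int\E\big(\Phi(\omega{+}x,\omega'{+}x)-\Phi(\omega{+}x,\omega')-\Phi(\omega,\omega'{+}x)+\Phi(\omega,\omega')\big)\,\gamma(\diff x).
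\]
Adding $x$ changes the two streams in the same direction, so the quantity under the expectation is nonpositive by Lemma~\ref{Lsub}.

To get a strict bound, choose a tree directed away from $o$ which contains $v$ and $v'$. Consider the following event, for both configurations. The unperturbed queues $\overline m$ of the nodes of the tree are at zero at time $-2$. During $[-2,0]$, the only points of these nodes, and of the arcs entering them or $w$, are:
\begin{itemize}
\item one common service point at each node of the tree, in $[-2,-1]$;
\item one common point on each arc of the tree and on the two arcs to $w$, in $[-1/2,0]$, at increasing times along directed paths.
\end{itemize}
By Harris's inequality for the condition at time $-2$, this event has probability bounded below for $u\in[1/2,1]$.

On this event the streams have no point in $[-2,0]$. One more arrival at $o$ in $[-1,-1/2]$ saturates the nodes of the tree in turn, and adds one point to each stream. The first of these two points increases $h$ by at least a positive constant. Indeed, it is enough that the unperturbed queue of $w$ be at zero at time $-2$ and that its only later point be a service point in $[-2,-1]$. Since $2\sqrt{\nu_4/\lambda_4}<1$, Lemma~\ref{Lsub} shows that the derivative is at most $-c$ on $[1/2,1]$, uniformly for large $V$ and $T$.

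Integrate over $u$ and let $V$ and $T$ increase. The value at $u=1$ tends to $\beta_4(\tau)$, and the value at $u=0$ tends to the loss probability with independent streams.
\end{proof}

\subsection{Jumps of size close to one}
Consider a source $S$, $M$ relays and a target $X$. The source has $\nu_S=\Lambda=16M^3$ and $\lambda_S=\Lambda+A$ with $A=4M$, and forwards to each relay with probability $1/M$. The relays and the target have $\lambda=1$ and $\nu=2$. Each relay forwards to $X$ with probability $1$, and $X$ does not forward. Let $\sigma_k$ be the latency of the walk from $S$ to $X$ through relay $k$.

\begin{theorem}
For every $\varepsilon>0$ and all large $M$, one has $\beta_X(\tau)\le\varepsilon$ if the $\sigma_k$ are all equal, in particular if $\tau=0$. One has $\beta_X(\tau)\ge1-\varepsilon$ if they are pairwise distinct.
\end{theorem}

\begin{proof}
If the $\sigma_k$ are equal, the relay nodes upstream of $w=(X,0)$ are fed by a single source node. Put $t=M^{1/4}$. By~\eqref{age} with $s=1/(2t)$, this node overflows during $[-2t,0]$ with probability at most $e\sqrt{2t/M}$.

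While a relay or the target receives no forwarded request, it dominates a free random walk of drift $1$ started from zero. This walk is positive at all times after $t$ with probability at least $1-Ce^{-ct}$. Apply this to the relays from time $-2t$, and to the target from time $-t$. We obtain
\[
\beta_X\le e\sqrt{2t/M}+C(M+1)e^{-ct}\longrightarrow0.
\]

If the $\sigma_k$ are distinct, these relay nodes have distinct source nodes and are independent. Each receives the overflow stream thinned with probability $1/M$. This is a renewal process of rate $4$, for which $\psi$ is replaced by $M\psi/(1+(M-1)\psi)$.

For one relay, let $Y_0$ be the number of service points since the last forwarded request, and let $Y_1,Y_2,\dots$ be the numbers in the earlier renewal intervals. These variables are independent, and the $Y_l$, $l\ge1$, are identically distributed with mean $1/2$. The relay is at zero if $Y_0=0$ and $Y_1+\dots+Y_l\le l$ for all $l$. By the maximal ergodic inequality, the second condition has probability at least $1/2$. By~\eqref{psi}, $\psi(2)\sim\sqrt{2/\Lambda}$, so
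\[
\P(Y_0=0)=\frac{2M\psi(2)}{1+(M-1)\psi(2)}\sim\frac1{\sqrt{2M}}.
\]
The number $Z$ of saturated relay nodes is thus binomial with mean tending to infinity. Theorem~\ref{Tlim} gives $\E(Z\ind{m_w>0})\le\alpha_X\le2$. Hence $1-\beta_X\le2/k+\P(Z<k)$ for every $k$, and $\beta_X\to1$.
\end{proof}

In particular, no expression which is continuous in the latencies, for instance one which ignores them, approximates the limiting loss probabilities of all networks within a fixed error smaller than $1/2$.

\section{Conclusion}\label{conclusion}

The convergence of the loss probabilities proved in~\cite{FGRT} holds for every finite network with constant latencies. The explicit formula survives latency for two data centers with one-way forwarding, and can fail by any factor with two-way forwarding. With three overloaded neighbors on an otherwise lightly loaded ring, and for all but countably many forwarding probabilities, the limit detects whether a ratio of latencies is rational.

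We do not know whether the exceptional sets of Theorems~\ref{Tres} and~\ref{Tring} are empty. Nor have we treated random latencies. Since echoes interact on the time scale $1/N$, we expect the resonances to persist under jitter much smaller than $1/N$ and to disappear under diffuse jitter much larger than $1/N$.

\end{document}
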